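# Outlier Detection and Sequential Design in Nonparametric Regression: Minimax Rates for Every Number of Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric regression with $s$ mean shift outliers among $n$ observations, when the covariates can be chosen in $k$ stages. The errors are i.i.d. from an unknown symmetric law with variance at most one. The shifts may have any size and may depend on the design and on all earlier stages. For Sobolev balls of any integer order and dimension, and $s$ at most a small multiple of $n$, we determine the minimax squared $L_2$ risk up to constants that do not depend on $k$. For univariate functions with $\int (f'')^2\le 1$, the outlier-free rate $n^{-4/5}$ is attainable if and only if $s=O(n^{3/5-1/(10(2^k-1))})$. Thus a design fixed in advance tolerates order $n^{1/2}$ outliers, while $\log_2\log n+O(1)$ stages are necessary and sufficient to tolerate order $n^{3/5}$. The exponents are the same for Gaussian errors. The optimal procedure remeasures the sites whose replicates are most dispersed, and it applies to any linear model of dimension at most $n/(64s)$. The gain depends on the mean shift structure. With Gaussian errors and outliers that replace responses, extra stages improve the risk by at most a logarithmic factor.

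## 1 Introduction

A common way to describe outliers in regression is to give each observation its own mean shift parameter and to assume that few of these are nonzero. She and Owen (2011) studied this model for linear regression. Mateos and Giannakis (2012) and Kong, Bondell, and Shen (2018) studied it for nonparametric regression. The last paper asks when the *oracle property* holds, meaning that the regression function can be estimated at the outlier-free rate. For twice differentiable functions and Gaussian errors, its Theorem 1 asserts a squared error of order $n^{-4/5}$ whenever the number of outliers is $s=o(n^{3/5}/\log n)$.

If the outliers may sit anywhere, no estimator based on a design fixed in advance meets this bound uniformly over $\int (f'')^2\le1$. We show that $3/5$ is nevertheless the right exponent, provided that outlier detection is used to decide where to measure next. We also find the exact trade-off with the number of stages:

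| Number of stages | $1$ | $2$ | $3$ | $k$ | $\log_2\log n$ or more |
|---|---|---|---|---|---|
| Largest order of $s$ allowing the rate $n^{-4/5}$ | $n^{1/2}$ | $n^{17/30}$ | $n^{41/70}$ | $n^{\frac35-\frac1{10(2^k-1)}}$ | $n^{3/5}$ |

The table is exact for an unknown symmetric error law with variance at most one. For Gaussian errors it holds within a factor $\sqrt{\log n}$, and exactly when the number of stages is unlimited. It is a special case of a minimax theorem for Sobolev balls of every integer order and dimension.

The reason for the gain is that mean shifts cannot bias a group of replicates without also making it more dispersed. A site with a large bias therefore reveals itself and can be measured again. The worst outliers respond by making harmless sites look dispersed as well. The cost of these decoys determines the exponent for each $k$.

Sequential design does not improve the minimax rate over Hölder balls when there are no outliers (Castro, Willett, and Nowak, 2005). The minimax theory of robust nonparametric regression has concerned designs fixed in advance. Du et al. (2018) treat outliers at random positions. Zhao and Wan (2024) and Moradi, Akbarinodehi, and Maddah-Ali (2025) let an adversary choose the positions. The latter paper gives a lower bound $n^{-4/5}+(s/n)^3$ and an upper bound $n^{-4/5}+(s/n)^{4/3}$ for second-order smoothness and bounded corruptions. Li and Neykov (2026) also allow corrupted covariates. Corruption budgets appear in active classification (Chen, Du, and Jamieson, 2021) and in kernel bandits (Bogunovic et al., 2022), with different losses. We know of no earlier result in which stages improve the minimax exponent of robust regression over a Sobolev ball.

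The closest ideas come from the location model. Kotekal and Gao (2024) use the empirical characteristic function to gain a logarithmic factor over replacement outliers. Wang, Chai, and Gao (2026) use modulus certificates to construct confidence intervals that adapt to the number of mean shifts. Luo and Gao (2024) show that such adaptation is far more costly for replacement outliers. Our Lemma 1 is a certificate of the former kind, and Theorem 4 uses the mechanism of Luo and Gao. Lower bounds by matching characteristic functions appear in Cai and Jin (2010). Allocation by dispersion is familiar for heteroscedastic data (Antos, Grover, and Szepesvári, 2010). Doubly exponential schedules occur in parallel selection (Valiant, 1975) and batched bandits (Perchet et al., 2016). Our initial sites come from Dolbeault and Chkifa (2023), who build on Batson, Spielman, and Srivastava (2012).

Section 2 gives the procedure and Section 3 the main theorems. Section 4 treats kernel models, first-order efficiency and the labeling of individual outliers. Section 5 discusses limitations, and Section 6 contains the proofs.

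## 2 Methodology

Let $P$ be a known probability measure on a covariate space, and let $\|\cdot\|$ be the $L_2(P)$ norm. The model is
$$y_i=f(x_i)+\gamma_i+\epsilon_i,\tag{1}$$
and observation $i$ is an outlier if $\gamma_i\neq0$.

A *$k$-stage design* collects at most $n$ observations in at most $k$ batches. The size and the covariates of each batch are chosen from the earlier data and independent randomization. Covariate values may be repeated. The case $k=1$ contains all fixed and random designs, and $k=\infty$ means that there is no limit. Put
$$\rho_k=\frac1{2^k-1},\qquad \rho_\infty=0 .$$

Fix a space $V\subset L_2(P)$ of dimension $D$, such as a spline space. The procedure has three steps.

1. **Choose sites.** Draw sites $u_1,\dots,u_M$ and weights $v_1,\dots,v_M$ as in Lemma 3, where $4D\le M\le 8D$. Write $\theta_j=f(u_j)$.

2. **Measure, detect and remeasure.** Put
$$a=M^{\rho_k},\qquad \mu_t=4^{-t}Ma^{1-2^t},\qquad N_t=\lfloor 2^{-t}n/\mu_{t-1}\rfloor,\tag{2}$$
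and $A_0=\{1,\dots,M\}$. In stage $t$, take $N_t$ new observations at each site $j\in A_{t-1}$. Let $Z_j$ be the average of $e^{\mathrm iy}$ over these observations. Let $A_t$ consist of the $\lceil\mu_t\rceil-1$ sites with the smallest $|Z_j|$, breaking ties arbitrarily. Retire every other site $j$. Its estimate $\hat\theta_j$ is the argument of $Z_j$ nearest to the median of its stage $t$ observations, or the median itself if $Z_j=0$. Stop when $A_t$ is empty.

3. **Fit.** Let $\hat f$ minimize $\sum_j v_j\{\hat\theta_j-h(u_j)\}^2$ over $h\in V$.

Since $|A_{t-1}|\le\mu_{t-1}$, stage $t$ uses at most $2^{-t}n$ observations. Since $\mu_k=4^{-k}$, all sites are retired within $k$ stages. When there is no limit on the stages, we use $k=\lceil\log_2\log_2(2M)\rceil$, for which $M^{\rho_k}\le2$.

A small $|Z_j|$ indicates dispersed replicates. Step 2 only ranks these moduli, so it needs neither the number of outliers nor the error law.

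## 3 Asymptotic Theories

We use the following conditions.

**(A1)** The errors of each stage are i.i.d. with law $F$, independently of the past and of that stage's covariates and shifts. The law $F$ is the same in all stages, is symmetric about zero and has variance at most one.

**(A2)** $P$ is uniform on $[0,1]^d$, and for an integer $m\ge1$ the function $f$ belongs to
$$\mathcal W=\Big\{f\in C^m([0,1]^d):\sum_{|\nu|=m}\|\partial^\nu f\|^2\le1\Big\}.$$

**(A3)** At most $s$ shifts are nonzero in total, where $s\ge1$ is an integer. The shifts of a stage are otherwise arbitrary. They may be randomized and may depend on $f$, on all earlier stages and on the covariates of the current stage.

Write $\eta=s/n$. The first theorem requires no smoothness and allows any covariate space.

**Theorem 1.** *Assume (A1), (A3) and $64Ds\le n$. There is an absolute constant $C$ such that, for every $k\in\{1,2,\dots,\infty\}$ and every square integrable $f$,*
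$$E\|\hat f-f\|^2\le 9\inf_{h\in V}\|f-h\|^2+C\Big(\frac Dn+\eta^2D^{\rho_k}\Big).$$

The outlier term is $\eta^2D$ with one stage and $\eta^2D^{1/3}$ with two. With $O(\log\log D)$ stages it is $\eta^2$, free of the dimension.

Let $R_k(n,s)$ be the minimax value of $E\|\hat f-f\|^2$. The infimum is over all $k$-stage designs and estimators. The supremum is over all $F$, $f$ and shifts satisfying (A1)–(A3). Put
$$\alpha=2m/d,\qquad r_n=n^{-\alpha/(\alpha+1)},\qquad c_0=\Big\{64\binom{m-1+d}{d}\Big\}^{-1}.$$
Here $r_n$ is the outlier-free rate. Constants in $\lesssim$ and $\asymp$ depend only on $m$ and $d$.

**Theorem 2.** *For all $1\le s\le c_0n$ and $k\in\{1,2,\dots,\infty\}$,*
$$R_k(n,s)\asymp r_n+\eta^{\alpha}+\eta^{2\alpha/(\alpha+\rho_k)}.$$

The second term is the cost of shifting every observation in a region of volume about $\eta$, which no design prevents. The third term is the cost of shifting a minority of the observations in a larger region. Stages reduce it, and they improve the rate for a range of $s$ exactly when $m>d/2$.

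For $m=2$ and $d=1$ the rate is $n^{-4/5}+\eta^{8/(4+\rho_k)}$, which gives the table in Section 1. At $s\asymp n^{3/5}$ its ratio to $n^{-4/5}$ is bounded exactly when $\rho_k\log n$ is bounded, that is, when $k\ge\log_2\log n-O(1)$. For large $n$, the single choice $D\asymp n^{1/5}$ attains the oracle rate throughout these ranges of $s$.

Knowing that the errors are Gaussian does not change the exponents. Let $R^{G}_k$ be the minimax risk when $F=N(0,1)$.

**Theorem 3.** *For all $1\le s\le c_0n$ and all $k$,*
$$r_n+\eta^\alpha+(\eta^2/\log n)^{\alpha/(\alpha+\rho_k)}\lesssim R^G_k(n,s)\le R_k(n,s).$$
*Along any such sequence $s=s_n$, we have $R^G_\infty=O(r_n)$ if and only if $R_\infty=O(r_n)$.*

For example, take $m=2$, $d=1$, $k=1$ and $s\asymp n^{0.55}$. The proof shows that every estimator has, for some $f\in\mathcal W$ and some shifts, squared error at least of order $n^{-0.72}(\log n)^{-4/5}$ with probability at least $1/4$. So the bound of Kong, Bondell, and Shen (2018) cannot hold uniformly with one stage. With unlimited stages, the oracle rate is attainable exactly when $s=O(n^{3/5})$.

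Finally, consider *replacement outliers*. Here at most $s$ responses are replaced by arbitrary values, chosen with the information allowed in (A3). Let $R^{\rm rep}_k$ be the minimax risk for such outliers when $F=N(0,1)$.

**Theorem 4.** *For all $1\le s\le c_0n$,*
$$r_n+\eta^\alpha+(\eta^2/\log n)^{\alpha/(\alpha+1)}\lesssim R^{\rm rep}_\infty\le R^{\rm rep}_1\lesssim r_n+\eta^\alpha+\eta^{2\alpha/(\alpha+1)}.$$

The two outlier models therefore have the same minimax exponent with one stage. When $m>d/2$, their exponents differ for a range of $s$ as soon as a second stage is allowed.

## 4 Extension

**Kernel and partially linear models.** Kong, Bondell, and Shen (2018, Section 6) propose the mean $h(x)+z^T\beta$, where $h$ lies in a reproducing kernel Hilbert space $H$ and $z\in\mathbb R^q$. Suppose that $z$ is square integrable and that the kernel has a Mercer expansion under $P$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $V$ be spanned by the first $J$ eigenfunctions and the coordinates of $z$. Under (A1), (A3) and $64(J+q)s\le n$, Theorem 1 with $k=\infty$ bounds the risk for the mean by
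$$9\lambda_{J+1}\|h\|_H^2+C\{(J+q)/n+\eta^2\}.$$
The dimension of $x$ enters only through the eigenvalues, and there is no outlier penalty to tune.

**First-order efficiency.** Below the threshold, the outliers do not affect even the leading constant.

**Theorem 5.** *Assume (A1) with $F$ fixed, and (A3). Let $M\to\infty$ and $s=o(\min\{\sqrt{nM},\,n/M\})$. For any $M$ sites there is a design with $O(\log\log M)$ stages, whose first stage takes $(1-o(1))n/M$ observations per site, and there are estimates satisfying*
$$E\,\frac1M\sum_{j=1}^M(\hat\theta_j-\theta_j-\bar\epsilon_j)^2=o(M/n)$$
*uniformly in $f$ and the shifts. Here $\bar\epsilon_j$ is the average first-stage error at site $j$.*

Take $M\asymp n^{1/5}$ and $s=o(n^{3/5})$. A smoothing spline with a given penalty is a linear contraction on $\mathbb R^M$. Its fit to $\hat\theta$ therefore differs from its fit to the uncontaminated site means by $o(n^{-4/5})$ in mean square over the sites.

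**Individual outliers.** In the setting of Theorem 1, let $F=N(0,1)$. Let $e_i$ be $y_i$ minus the median of its site and stage, and put $\hat\gamma_i=e_i1\{|e_i|>4\sqrt{\log n}\}$. With probability at least $1-2/n$, all errors are at most $2\sqrt{\log n}$ in absolute value. Every group has at least $4s$ observations (see the proof of Proposition 1), so then $|e_i-\gamma_i|\le4\sqrt{\log n}$ for all $i$. On this event there is no swamping, no shift exceeding $8\sqrt{\log n}$ in size is masked, and $\sum_i(\hat\gamma_i-\gamma_i)^2\le64s\log n$.

## 5 Discussion

In the mean shift model, the number of outliers that can be tolerated at no cost in rate depends on how often detection can feed back into the design. Theorem 2 determines this dependence.

The procedure requires control of the covariates, replication, and a common symmetric error law with a known variance bound. The choice of $V$ uses the smoothness order, and outside the oracle range it may use a bound on $s$. We have not addressed adaptation to unknown smoothness. For Gaussian errors, a logarithmic gap remains between the bounds in Theorems 3 and 4.

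## 6 Proofs

### 6.1 Upper bounds

In Lemmas 1 and 2 the shifts are fixed and the errors satisfy (A1). Put $\varphi=E\cos\epsilon$, so that $Ee^{\mathrm i\epsilon}=\varphi\in[1/2,1]$. Consider a site with mean $\theta$ and $N$ observations, a fraction $p$ of which are shifted. Define
$$g=\frac1N\sum_i e^{\mathrm i\gamma_i},\qquad \xi=e^{-\mathrm i\theta}Z-\varphi g=\frac1N\sum_ie^{\mathrm i\gamma_i}(e^{\mathrm i\epsilon_i}-\varphi).$$
Then $E|\xi|^2\le1/N$ and $0\le 1-|g|\le2p$.

**Lemma 1.** *If $p\le1/4$, then $(\hat\theta-\theta)^2\le Cp(1-|g|)+\zeta$, where $\zeta\ge0$ and $E\zeta\le C/N$.*

*Proof.* Expanding $|g-(1-p)|^2\le p^2$ gives
$$|g-1|^2\le2p\,{\rm Re}(1-g)=p(1-|g|^2+|g-1|^2).$$
Hence
$$|g-1|^2\le3p(1-|g|).\tag{3}$$

Let $\chi\in(-\pi,\pi]$ equal $\hat\theta-\theta$ modulo $2\pi$, so that $w=\varphi g+\xi$ equals $|w|e^{\mathrm i\chi}$. We have $\varphi|e^{\mathrm i\chi}-1|\le\big|\varphi-|w|\big|+|w-\varphi|\le2|w-\varphi|$. Therefore
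$$|\chi|\le\pi|w-\varphi|/\varphi\le\pi(|g-1|+2|\xi|).\tag{4}$$

Let $T$ be the distance from the median to $\theta$, so that $|\hat\theta-\theta|\le T+\pi$. If $T\le2$ and $\hat\theta-\theta\ne\chi$, then $2\pi-|\chi|\le2+\pi$, which forces $|\chi|>1$. In all cases,
$$|\hat\theta-\theta|\le6|\chi|+3T1\{T>2\}.\tag{5}$$

If the median exceeds $\theta+t$, at least $N/4$ errors exceed $t$. For $t\ge2$ we have $\Pr(\epsilon>t)\le1/8$, so Chebyshev's inequality bounds the probability of this event by $64\Pr(\epsilon>t)/N$. The other tail is the same. Integration gives
$$E[T^2;T>2]\le\frac{64}NE[\epsilon^2;|\epsilon|>2]\le\frac{64}N.\tag{6}$$
Combining (3)–(6) proves the lemma. ∎

**Lemma 2.** *Take $N$ observations at each of $L$ sites, with $s'$ shifts in all. Let $1\le q\le L$, and retire all but the $q-1$ sites with smallest $|Z_j|$. Then*
$$E\sum_{j\ \rm retired}p_j(1-|g_j|)\le\frac{2s'^2}{qN^2}+\frac{4s'}N\sqrt{\frac L{qN}}\le\frac{4s'^2}{qN^2}+\frac{2L}N .$$

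*Proof.* Let $B$ be the set of the $q$ sites with smallest $|Z_l|$. A retired site $j$ has $|Z_j|\ge|Z_l|$ for all $l\in B$. Thus $\varphi|g_j|+|\xi_j|\ge\varphi(1-2p_l)-|\xi_l|$. Average over $l\in B$ and use $\sum_lp_l=s'/N$ to obtain
$$1-|g_j|\le\frac{2s'}{qN}+2|\xi_j|+\frac2q\sum_{l\in B}|\xi_l|.\tag{7}$$
The last term is at most $2(q^{-1}\sum_{l=1}^L|\xi_l|^2)^{1/2}$, whose expectation is at most $2\sqrt{L/(qN)}$. The same bound holds for $2E|\xi_j|$. Multiply the right side of (7) by the nonrandom $p_j$, sum over all $j$, and take expectations. This gives the first inequality. The second follows from $4xy\le2x^2+2y^2$. ∎

**Proposition 1.** *Under (A1) and (A3), for any $M\ge2$ sites with $8Ms\le n$, Step 2 gives*
$$E\,\frac1M\sum_j(\hat\theta_j-\theta_j)^2\le C\Big(\frac Mn+\eta^2M^{\rho_k}\Big).$$

*Proof.* It suffices to treat finite $k$. By (2), $2^{-t}n/\mu_{t-1}\ge2^{t-2}n/M\ge4s$. Hence $N_t\ge4s$ and $N_t\ge2^{-t-1}n/\mu_{t-1}$. Also $\mu_t/\mu_{t-1}^2=4^{t-2}/(Ma)$. It follows that
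$$\mu_tN_t^2\ge\frac{n^2}{64Ma},\qquad \frac{\mu_{t-1}}{N_t}\le32\cdot8^{-t}\frac{M^2}n.$$

Condition on everything up to and including the shifts of stage $t$, and let $s_t$ of these be nonzero. If $A_{t-1}$ is nonempty, then $q=\lceil\mu_t\rceil\le|A_{t-1}|\le\mu_{t-1}$. By Lemmas 1 and 2, the sites retired in this stage have total conditional mean squared error at most
$$C\Big(\frac{s_t^2}{\mu_tN_t^2}+\frac{\mu_{t-1}}{N_t}\Big)\le C'M\Big(\frac{as_t^2}{n^2}+8^{-t}\frac Mn\Big).$$
Sum over $t$ and use $\sum_ts_t^2\le s^2$. ∎

The next construction is Algorithm 4.1 of Dolbeault and Chkifa (2023), followed by a splitting of heavy sites. We include a proof to fix the constants.

**Lemma 3.** *One can draw $M\in[4D,8D]$ sites $u_j$, not necessarily distinct, and weights $v_j>0$ with sum $\bar v$, such that:*

1. *$\sum_jv_jh(u_j)^2\ge\|h\|^2$ for all $h\in V$;*
2. *$E\sum_jv_jh(u_j)^2\le4\|h\|^2$ for every square integrable $h$, and in particular $E\bar v\le4$;*
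3. *$v_j\le\bar v/(4D)$ for all $j$.*

*Proof.* Let $\mathbf e(x)\in\mathbb R^D$ list an orthonormal basis of $V$, and put $B_0=DI$. Suppose that $B_{l-1}$ is positive definite and that $Y=B_{l-1}^{-1}$ has trace one. Then $R=(B_{l-1}-I/2)^{-1}$ is positive definite and $R=Y+YR/2$. Put
$$c={\rm tr}R-1={\rm tr}(YR)/2,\qquad \ell(x)=\mathbf e(x)^T(R^2/c-R)\mathbf e(x).$$
By the Cauchy–Schwarz inequality, ${\rm tr}R^2={\rm tr}(YR)+{\rm tr}(YR^2)/2\ge2c+2c^2$. Hence $\int\ell\,dP\ge1$.

Draw $z_l$ with $P$-density proportional to $\ell_+$, and set
$$B_l=B_{l-1}-I/2+\mathbf e(z_l)\mathbf e(z_l)^T/\ell(z_l).$$
This matrix is positive definite, and the Sherman–Morrison formula gives ${\rm tr}B_l^{-1}={\rm tr}R-c=1$.

Continue up to $l=4D$ and put $w_l=1/\{D\ell(z_l)\}$. Positivity of $B_{4D}$ gives property 1 for the pairs $(z_l,w_l)$. Since $\int\ell_+dP\ge1$, we have $Ew_lh(z_l)^2\le\|h\|^2/D$, which gives property 2. Finally, put $\bar v=\sum_l w_l$ and split each $z_l$ into $\lceil4Dw_l/\bar v\rceil$ copies that share its weight equally. This gives property 3 and the bounds on $M$. ∎

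*Proof of Theorem 1.* Let $f_V$ be the projection of $f$ on $V$. Weighted least squares is a contraction in the weighted norm, so Lemma 3 gives
$$\|\hat f-f_V\|^2\le\sum_jv_j\{\hat\theta_j-f_V(u_j)\}^2\le2\sum_jv_j(f-f_V)^2(u_j)+\frac{\bar v}{2D}\sum_j(\hat\theta_j-\theta_j)^2 .$$
The first term has expectation at most $8\|f-f_V\|^2$. Apply Proposition 1 to the second, conditionally on the sites and weights. Then add $\|f-f_V\|^2$. ∎

*Upper bounds in Theorems 2 and 4.* For a $d$th power $K$, divide $[0,1]^d$ into $K$ equal cubes. Let $V$ consist of the piecewise polynomials of degree less than $m$, so that $64D=K/c_0$. The Bramble–Hilbert lemma gives $\|f-f_V\|^2\lesssim K^{-\alpha}$ on $\mathcal W$. Take the largest $d$th power
$$K\le\min\{n^{1/(\alpha+1)},\ c_0/\eta,\ \eta^{-2/(\alpha+\rho_k)}\}.$$
Then $64Ds\le n$, and both $K/n$ and $\eta^2K^{\rho_k}$ are at most $K^{-\alpha}$. Theorem 1 bounds the risk by a multiple of $K^{-\alpha}$. Since $K$ is within a factor $2^d$ of the minimum, this is the rate in Theorem 2.

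For replacement outliers, use the same procedure with $k=1$. Replacing a fraction $p$ of a group moves $Z$ by at most $2p$, and (5) and (6) still hold. The first inequality in (4) then gives $E(\hat\theta_j-\theta_j)^2\le C(p_j^2+1/N_1)$, conditionally on the replacements. Since $M^{-1}\sum_jp_j^2\le s^2/(MN_1^2)\le C\eta^2M$, Proposition 1 and Theorem 1 hold with $k=1$ in this model too. ∎

### 6.2 The lower bound for $k$ stages

From now on $K$ is a $d$th power, and $Q_1,\dots,Q_K$ are the cubes above. Fix a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\psi_j$ be its copy on $Q_j$, with the same height. There are constants $c_1,c_2>0$ such that $\|\psi_j\|^2=c_1/K$ and
$$\pm\Delta\psi_j\in\mathcal W\quad\text{whenever}\quad \Delta^2/K\le c_2K^{-\alpha}.\tag{8}$$

Fix a real even Schwartz function $\kappa$ whose Fourier transform equals one on $[-1,1]$. Put $\kappa_\tau(x)=\tau\kappa(\tau x)$, and let $e_F(\tau)$ be the total variation norm of $F-\kappa_\tau*F$. Let $G_\tau$ be the Cauchy density with scale $1/\tau$. Identifying densities with measures, define
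$$\Lambda_b=(1-b)\delta_0+bG_\tau,\qquad \Pi_\theta=(1-p)\delta_\theta+p\,\delta_{-(1-p)\theta/p}.$$
If $|\theta|\le\Delta$, then $\Pi_\theta$ has mean zero, second moment at most $\Delta^2/p$ and support in $[-\Delta/p,\Delta/p]$.

The next lemma disguises a site with mean $\theta$ as a site with mean zero and a fraction $b$ of outliers. We write TV for total variation distance, which is half the norm.

**Lemma 4.** *There is an absolute constant $C_0\ge1$ with the following property. Let $b,p\in(0,1/2]$ satisfy $p\ge\tau\Delta$ and $pb\ge C_0\tau^2\Delta^2$. For each $|\theta|\le\Delta$ there is a probability measure $\Gamma_\theta$ with*
$$\Gamma_\theta(\{\theta\})\ge1-b-p,\qquad {\rm TV}(\Gamma_\theta*F,\Lambda_b*F)\le e_F(\tau).$$

*Proof.* Let $h=\kappa_\tau*(\Pi_\theta-\delta_0)$, which has integral zero. By Taylor's formula and the decay of $\kappa''$,
$$|h(x)|\le\frac{\Delta^2\tau^3}{2p}\sup_{|t|\le1}|\kappa''(\tau x-t)|\le\frac{C_0\tau^2\Delta^2}pG_\tau(x)\le bG_\tau(x).$$
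Thus $\Gamma_\theta=(1-b)(\Pi_\theta-h)+bG_\tau$ is a probability measure with the required atom. Moreover,
$$(\Gamma_\theta-\Lambda_b)*F=(1-b)(\Pi_\theta-\delta_0)*(F-\kappa_\tau*F),$$
and the right side has norm at most $2e_F(\tau)$. ∎

**Proposition 2.** *Let $k<\infty$, $K\le1/\eta$ and $e_F(\tau)\le1/(32n^2)$. For every $k$-stage design and estimator, there are $f\in\mathcal W$ and shifts satisfying (A3) such that, with probability at least $1/4$,*
$$\|\hat f-f\|^2\gtrsim\min\{\eta^2K^{\rho_k}/\tau^2,\ K^{-\alpha}\}.$$

*Proof.* Put $a=K^{\rho_k}$, $\nu_t=Ka^{1-2^t}$ and $K_t=\lceil\nu_t\rceil$ for $0\le t\le k$. Then $K_0=K$, $K_k=1$, $K_t\le2\nu_t$ and $\sqrt{\nu_t}/\nu_{t-1}=(Ka)^{-1/2}$.

Let $\Delta$ be the largest number satisfying the inequality in (8) and
$$\lambda:=\sqrt{C_0}\,\tau\Delta\le\eta\sqrt{Ka}/32.$$
For $t\ge1$ set $b_t=\lambda/\sqrt{K_t}$ and $p_t=\lambda\sqrt{K_t}$. We have $b_t\le p_t\le\lambda\sqrt{2K/a}\le1/2$, as well as $p_t\ge\tau\Delta$ and $p_tb_t=C_0\tau^2\Delta^2$. So Lemma 4 applies to each pair $(b_t,p_t)$.

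Order the cubes uniformly at random. Let $S_t$ be the union of the first $K_t$ cubes, and let $Q_J$ be the first cube. Put $f=\sigma\Delta\psi_J$, where $\sigma$ is an independent uniform sign. We compare two experiments.

* **Experiment I.** In stage $t$, for $x_i\in Q_J$, draw $f(x_i)+\gamma_i$ from the measure $\Gamma_{f(x_i)}$ for $(b_t,p_t)$. For $x_i\in S_t\setminus Q_J$, draw $\gamma_i$ from $\Lambda_{b_t}$. Elsewhere put $\gamma_i=0$. All draws are independent.
* **Experiment II.** In stage $t$, the responses are independent, with law $\Lambda_{b_t}*F$ on $S_t$ and law $F$ elsewhere.

Couple the responses one at a time. By Lemma 4, the joint laws of the ordering, the sign and the data in the two experiments are within $ne_F(\tau)\le1/(32n)$ in total variation.

In Experiment II, $\sigma$ is independent of the ordering and the data. Any function is at distance at least $\Delta\|\psi_J\|$ from one of $\pm\Delta\psi_J$. Therefore
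$$\|\hat f-f\|^2\ge c_1\Delta^2/K\tag{9}$$
with probability at least $1/2$ in Experiment II, and at least $15/32$ in Experiment I.

It remains to control the number of shifts. Its expectation in Experiment I is at most $E_{\rm I}U$, where
$$U=\sum_t\ \sum_{i\text{ in stage }t}\big(b_t1\{x_i\in S_t\}+p_t1\{x_i\in Q_J\}\big)\le n.$$
In Experiment II, condition on $S_1,\dots,S_{t-1}$, the earlier data and the design of stage $t$. The ordering of the cubes within $S_{t-1}$ is still uniform. Hence each observation of stage $t$ contributes to $U$, in conditional expectation, at most
$$\frac{b_tK_t+p_t}{K_{t-1}}=\frac{2\lambda\sqrt{K_t}}{K_{t-1}}\le\frac{2\sqrt2\,\lambda}{\sqrt{Ka}}\le\frac{3\eta}{32}.$$
It follows that $E_{\rm II}U\le3s/32$, and so $E_{\rm I}U\le3s/32+1/32\le s/8$.

Modify Experiment I by making no further shifts once $s$ have been made. The modified shifts satisfy (A3). By Markov's inequality, the modification changes the data with probability at most $1/8$. So (9) still has probability greater than $1/4$. Fix an ordering and a sign for which this holds. The choice of $\Delta$ gives the stated bound. ∎

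### 6.3 Lower bounds for any number of stages

In this subsection $F=N(0,1)$ and $k=\infty$.

First take no outliers and $f_\sigma=\Delta\sum_j\sigma_j\psi_j$, where $\sigma\in\{\pm1\}^K$ and $\Delta^2=\min\{c_2K^{-\alpha},K/(4n)\}$. These functions lie in $\mathcal W$. Let $n_j$ count the observations in $Q_j$. By the chain rule, the Kullback–Leibler divergence caused by flipping $\sigma_j$ is at most $2\Delta^2E_\sigma n_j$. Its average over $j$ and $\sigma$ is at most $1/2$. Pinsker's inequality and the averaged form of Assouad's lemma give risk $\gtrsim\Delta^2$. With $K\asymp n^{1/(\alpha+1)}$ we obtain
$$\text{risk}\gtrsim r_n.\tag{10}$$

The remaining bounds hide one bump in data that look clean.

**Lemma 5.** *Consider either outlier model. Let $\Delta$ satisfy the inequality in (8), and let $p\le\min\{1,\eta K/64\}$. Suppose that for each $\theta\in[0,\Delta]$, an observation with mean $\theta$ can be given a law $H_\theta$ by making it an outlier with probability $p$. If*
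$$\sup_\theta{\rm TV}(H_\theta,F)\le\frac K{64n}\qquad\text{or}\qquad\sup_\theta{\rm KL}(H_\theta\|F)\le\frac K{256n},$$
*then the minimax risk is $\gtrsim\Delta^2/K$.*

*Proof.* Let $P_0$ be the law of the data when $f=0$ and there are no outliers. Choose $j$ with $E_0n_j\le n/K$, and put $N=\lfloor8n/K\rfloor$. Then $P_0(n_j>N)\le1/8$.

Let $P_1$ be the law when $f=\Delta\psi_j$ and the first $N$ observations in $Q_j$ are given the laws $H_{f(x_i)}$. Define $P'$ in the same way, except that later observations in $Q_j$ have law $F$. Coupling, or the chain rule and Pinsker's inequality, gives ${\rm TV}(P',P_0)\le1/8$. The laws $P_1$ and $P'$ agree on $\{n_j\le N\}$, so ${\rm TV}(P_1,P')\le1/4$.

Since $Np\le s/8$, stopping after $s$ outliers changes $P_1$ by at most $1/8$ in total variation. We now have two admissible laws within distance $1/2$, whose regression functions are at squared distance $c_1\Delta^2/K$. Le Cam's two-point bound finishes the proof. ∎

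We apply the lemma three times.

**(a) Either model.** Take $p=1$, $H_\theta=F$ and the smallest $d$th power $K\ge64/\eta$. This gives
$$\text{risk}\gtrsim\eta^\alpha.\tag{11}$$

**(b) Mean shifts.** Let $K\le1/\eta$, $p=\eta K/64$, $\Delta\le p$ and $H_\theta=\Pi_\theta*F$. For independent $X,X'\sim\Pi_\theta$ we have $|XX'|\le1$ and $EXX'=0$. Hence
$${\rm KL}(H_\theta\|F)\le\chi^2(H_\theta\|F)=Ee^{XX'}-1\le(EX^2)^2\le\Delta^4/p^2.$$
The lemma applies when also $\Delta^2\le p\sqrt{K/n}/16$, and so
$$R^G_\infty\gtrsim\min\{\eta\sqrt{K/n},\ \eta^2K,\ K^{-\alpha}\}.\tag{12}$$

**(c) Replacement.** Take $K$ and $p$ as in (b), and $\Delta^2\le p^2/\{8\log(64n)\}$. Let $\phi_\theta$ be the $N(\theta,1)$ density. Draw the replacement values from the density proportional to $\{\phi_0-(1-p)\phi_\theta\}_+$. This function has integral at least $p$, so
$${\rm TV}(H_\theta,F)=\int\{(1-p)\phi_\theta-\phi_0\}_+\le\Pr(\theta\epsilon+\theta^2/2>p)\le e^{-p^2/(8\Delta^2)}\le\frac1{64n}.$$
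Therefore
$$R^{\rm rep}_\infty\gtrsim\min\{\eta^2K/\log n,\ K^{-\alpha}\}.\tag{13}$$

### 6.4 Completion of Theorems 2–4

Let $\tau\ge1$ and $\rho\in[0,1]$. Suppose that a risk satisfies (11) and is $\gtrsim\min\{\eta^2K^\rho/\tau^2,K^{-\alpha}\}$ for all $K\le1/\eta$. We claim that
$$\text{risk}\gtrsim K_*^{-\alpha},\qquad\text{where } K_*=(\tau/\eta)^{2/(\alpha+\rho)}.\tag{14}$$
If $K_*\le1/\eta$, take $K\in[2^{-d}K_*,K_*]$. Otherwise $K_*^{-\alpha}<\eta^\alpha$, and (11) suffices.

Bounds (10) and (11) give the first two terms in all three theorems. For the third terms we may take $k$ finite, because every design has at most $n$ nonempty stages and $\rho_n\ge\rho_\infty$.

* **Theorem 2.** Use the error density $\frac3{2\pi}(\sin x/x)^4$. It has variance $3/4$, and its characteristic function vanishes outside $[-4,4]$. Thus $e_F(4)=0$. Apply Proposition 2 and (14) with $\tau=4$.
* **Theorem 3.** The Fourier transform of $F-\kappa_\tau*F$ is $\{1-\hat\kappa(t/\tau)\}e^{-t^2/2}$, which vanishes on $[-\tau,\tau]$. The inequality $\|h\|_1\le C(\|\hat h\|_2+\|\hat h'\|_2)$ on $\mathbb R$ gives $e_F(\tau)\le Ce^{-\tau^2/4}$ for $\tau\ge1$. Apply Proposition 2 and (14) with $\tau$ a large multiple of $\sqrt{\log n}$.
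* **Theorem 4.** Apply (13) and (14) with $\rho=1$ and $\tau^2=\log n$.

It remains to prove the last assertion of Theorem 3. One direction is immediate. For the other, suppose that $R^G_\infty=O(r_n)$. By (11), $\eta^\alpha=O(r_n)$. By Theorem 2 we need only show that $\eta^2=O(r_n)$, and this is clear if $\alpha\le2$.

Let $\alpha>2$, and suppose that $A=\eta/\sqrt{r_n}\to\infty$ along a subsequence. The risk is monotone in $s$, so we may assume that $A\le\log n$. Take the largest $d$th power $K\le n^{1/(\alpha+1)}/A$. Then $\eta K\le1$, and (12) gives
$$R^G_\infty/r_n\gtrsim\min\{A^{1/2},A^2,A^\alpha\}\to\infty.$$
This is a contradiction. ∎

### 6.5 Proof of Theorem 5

Fix $\omega\in(0,1/2)$. In the first stage take $N=\lfloor(1-\omega)n/M\rfloor$ observations per site. Compute $Z_j$ and the site estimates from the rescaled responses $\omega y_i$, and divide the estimates by $\omega$. Keep the $\lceil\omega M\rceil-1$ sites with smallest $|Z_j|$. Estimate these afresh by Step 2, with $k=\infty$, unscaled responses and $\lfloor\omega n\rfloor$ observations.

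Below, $o(1)$ refers to $n\to\infty$ with $\omega$ fixed. We write $o_\omega$ for quantities that depend only on $F$ and $\omega$ and vanish as $\omega\to0$. The assumptions give $N\to\infty$ and $\max_jp_j\le s/N\to0$.

By Proposition 1, the kept sites have total mean squared error at most $\{C\omega+o(1)\}M^2/n$. The variables $N\bar\epsilon_j^2$ are uniformly integrable, since they have constant mean and converge in law to a limit with the same mean. Hence
$$E\sum_{j\ \rm kept}\bar\epsilon_j^2\le\frac MN\Big(\sqrt\omega+E[N\bar\epsilon_1^2;N\bar\epsilon_1^2>\omega^{-1/2}]\Big)\le o_\omega\frac MN.$$

For a retired site, use the notation of Lemma 1 for the rescaled data, and put $z=\varphi(g-1)+\xi$. We claim that
$$|\omega(\hat\theta-\theta)-{\rm Im}\,z/\varphi|\le C|z|^2+CT1\{T>2\}.$$
If $T\le2$ and $|z|\le1/4$, then $|\chi|<1$. So $\omega(\hat\theta-\theta)=\chi={\rm Im}\log(1+z/\varphi)$, and Taylor's formula gives the claim. In the other cases it holds because the left side is at most $T+\pi+4$.

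Now $|z|^2\le4|g-1|+2|\xi|^2$ and $E|\xi|^4\le C/N^2$. Also, ${\rm Im}\,\xi$ differs from $N^{-1}\sum_i\sin(\omega\epsilon_i)$ by a term with second moment at most $4p/N$, conditionally on the shifts. Together with (3) and (6), these facts give
$$(\hat\theta-\theta-\bar\epsilon)^2\le C\omega^{-2}p(1-|g|)+\zeta',$$
where $\zeta'\ge0$ and
$$NE\zeta'\le CE\Big(\frac{\sin\omega\epsilon}{\omega\varphi}-\epsilon\Big)^2+CE[\epsilon^2;|\epsilon|>2/\omega]+\frac{C(s+1)}{\omega^2N}=o_\omega+o(1).$$
Here we used symmetry to center the first term, and dominated convergence.

By the first inequality of Lemma 2 with $q=\lceil\omega M\rceil$,
$$E\sum_{j\ \rm retired}p_j(1-|g_j|)\le C\omega^{-1}M\big(\eta^2+\eta\sqrt{M/n}\big)=o(M^2/n).$$
Summing over all sites bounds the expression in the theorem by $\{o_\omega+o(1)\}M/n$. Letting $\omega\to0$ sufficiently slowly completes the proof. ∎
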